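# Exact error bounds for the discrepancy principle under variational inequalities, and an extension to unbounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization with misfit exponent $p\ge1$ for nonlinear equations in Banach spaces, under a variational inequality with an unknown concave index function $\varphi$. Hofmann and Mathé proved the rate $\mathcal O(\varphi(\delta))$ for the sequential discrepancy principle. We determine the exact worst-case error of this principle, barring an immediate stop. Let $\tau_p>1$ solve $(\tau-1)(\tau^p-1)=2$. No deterministic rule that selects a Tikhonov minimizer without knowing $\varphi$ can guarantee a smaller multiple of $\varphi(2\delta)$ than $(1+\tau_p)/2$. The threshold $\tau_p$ attains this factor in the limit of fine grids. For convex error measures, an explicit average of the last two minimizers lowers the limiting factor to one, which no method can improve in general. The same weights extend the rate to noise without a norm bound, in terms of an effective noise level that need not be known. This requires a close upper bound for the fidelity of the exact solution and a sufficiently wide grid. We compute such a bound from data that split into two independent parts obeying moment conditions, as Gaussian white noise and Poisson data do.

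AMS classification scheme numbers: 65J20, 47J06, 47A52, 62G05

## 1. Introduction

Variational inequalities have become a standard tool for deriving convergence rates for ill-posed equations
$$F(x)=y, \tag{1.1}$$
where $F:\mathcal D(F)\subseteq X\to Y$ is a possibly nonlinear mapping between Banach spaces. A solution $x^\dagger$ is approximated by minimizers $x_\alpha$ of
$$T_\alpha(x):=\mathcal S(x)+\alpha\mathcal R(x),\qquad x\in\mathcal D:=\{x\in\mathcal D(F):\mathcal R(x)<\infty\}, \tag{1.2}$$
with a convex penalty $\mathcal R:X\to[0,\infty]$ and a data fidelity $\mathcal S:\mathcal D\to\mathbb R$. We speak of *bounded noise* if
$$\|y^\delta-y\|_Y\le\delta\quad\text{and}\quad \mathcal S(x)=\tfrac1p\|F(x)-y^\delta\|_Y^p, \tag{1.3}$$
where $\delta>0$ and $1\le p<\infty$. Throughout we assume that $x^\dagger\in\mathcal D$ and that minimizers exist; see [7, 16] for sufficient conditions.

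Accuracy is measured by a non-negative functional $E(x,x^\dagger)$, such as a norm power or the Bregman distance
$$\mathcal R(x)-\mathcal R(x^\dagger)-\langle\xi^\dagger,x-x^\dagger\rangle,\qquad \xi^\dagger\in\partial\mathcal R(x^\dagger).$$
These examples are convex in $x$. We abbreviate
$$d(x):=\|F(x)-y\|_Y,\qquad r(x):=\mathcal R(x)-\mathcal R(x^\dagger),\qquad s(x):=\mathcal S(x)-\mathcal S(x^\dagger).$$
An *index function* is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at zero. The following condition goes back to [7].

**Assumption VI (variational inequality).** *There are $\beta>0$, an index function $\varphi$ and a set $\mathcal M\subseteq\mathcal D$ containing $x^\dagger$ such that*
$$\beta E(x,x^\dagger)\le e(x):=r(x)+\varphi(d(x))\qquad\text{for all }x\in\mathcal M. \tag{1.4}$$

**Remark 1.** Where (1.3) is not assumed, $d$ may be any non-negative function with $d(x^\dagger)=0$. For Poisson data it will be the root of a Kullback–Leibler divergence.

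Fix $0<q<1$ and $\alpha_0>0$, put $\alpha_j:=q^j\alpha_0$, and let $x_j$ be any minimizer of $T_{\alpha_j}$. The *sequential discrepancy principle* with threshold $\tau>1$ stops at the first index $k$ with $\|F(x_k)-y^\delta\|_Y\le\tau\delta$. For $p>1$, concave $\varphi$, $k\ge1$ and minimizers in $\mathcal M$, Hofmann and Mathé [9, Theorem 2] proved
$$\beta E(x_k,x^\dagger)\le(1+K)\varphi((1+\tau)\delta),\qquad K=\max\Big\{1,\frac1{2q}\Big(\frac2{\tau-1}\Big)^p\frac{\tau^p+1}{\tau^p-1}\Big\}. \tag{1.5}$$
In contrast to [2], this allows the residual to jump across the noise level, as may happen for nonlinear $F$. Regularization properties of the principle were studied in [1], and converse results for linear equations are given in [4, 14]. The residual method [6], which minimizes $\mathcal R$ subject to $\|F(x)-y^\delta\|_Y\le\delta$, obeys $\beta E\le\varphi(2\delta)$ directly by (1.4). Its solutions need not be Tikhonov minimizers. To our knowledge, neither the true size of the error in (1.5) nor the best bound attainable by a parameter choice has been determined.

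The principle also depends on (1.3). For white noise and Poisson data, $\mathcal S(x^\dagger)$ is an unknown number with no useful bound given in advance. Werner and Hohage [20, Section 5] point out this obstacle and use the Lepskiĭ principle instead. Their Theorem 5.1 needs a Bregman distance that dominates a norm power and knowledge of several constants, and it loses a logarithm. The white noise results in [10, 19] use a priori choices. Adaptive rules for linear statistical problems can be found in [3, 11, 13], and for conditional moment models in [17].

We improve the theorem of Hofmann and Mathé in both respects. The first three results concern bounded noise and concave $\varphi$, and their upper bounds assume $k\ge1$.

* Theorem 1 replaces (1.5) by the exact worst-case error, for all $p$, $q$, $\tau$ and $\varphi$.
* Theorem 2 gives the exact cost of choosing a Tikhonov minimizer without knowing $\varphi$, and the threshold that attains it as $q\to1$. For $p=2$ the threshold is $1.839\ldots$ and the cost is a factor $1.419\ldots$
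* Theorem 3 removes this cost for convex $E$ by averaging $x_{k-1}$ and $x_k$.
* Theorems 4 and 5 replace (1.3) by a weaker one-sided noise condition, on a grid that covers the appropriate a priori parameter. Theorem 4 assumes a close upper bound for $\mathcal S(x^\dagger)$. Theorem 5 computes one by splitting random data, under moment conditions and with (1.4) valid on all of $\mathcal D$.

Section 2 introduces the weights on which these results rest, and Section 3 combines them with (1.4). The theorems are in Section 4 and are discussed in Section 5. Appendix A constructs the extremal problems, and Appendix B verifies the noise assumptions in examples.

## 2. Methodology and a fundamental bound

When the fidelity jumps across a prescribed level, we keep the minimizers on both sides of the jump. Mixing two solutions of a Lagrangian relaxation is a familiar device in combinatorial optimization, see [12]. This section uses neither (1.3) nor Assumption VI.

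**Definition (bracketing pair).** *The minimizers $x_{k-1},x_k$ bracket the level $\ell\in\mathbb R$ if*
$$a:=\mathcal S(x_{k-1})-\ell>0\quad\text{and}\quad b:=\ell-\mathcal S(x_k)\ge0 .$$
*For a function $g$ we then put*
$$\theta:=\frac b{b+qa},\qquad [g]:=\theta g(x_{k-1})+(1-\theta)g(x_k). \tag{2.1}$$

**Lemma 1.** *Let $x_{k-1},x_k$ bracket $\ell$, and let $R\in\mathbb R$ satisfy $T_{\alpha_j}(x_j)\le\ell+\alpha_jR$ for $j=k-1,k$. Then*
$$[\mathcal R]\le R\qquad\text{and}\qquad[\mathcal S]-\ell\le(1-q)\min\{a,b/q\}.$$
*If $\ell\ge\mathcal S(x^\dagger)$, one may take $R=\mathcal R(x^\dagger)$.*

*Proof.* The hypothesis says that $\mathcal R(x_{k-1})\le R-a/\alpha_{k-1}$ and $\mathcal R(x_k)\le R+b/(q\alpha_{k-1})$. Since $\theta a=(1-\theta)b/q$, this gives $[\mathcal R]\le R$. Next,
$$[\mathcal S]-\ell=\theta a-(1-\theta)b=(1-q)\frac{ab}{b+qa},$$
which gives the second bound. The last assertion follows from $T_{\alpha_j}(x_j)\le T_{\alpha_j}(x^\dagger)$. □

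For general noise we work on a finite grid $\alpha_0,\dots,\alpha_N$.

**Definition (two-point rule).** *Given $\ell$, let $k$ be the first index with $\mathcal S(x_k)\le\ell$. If $k\ge1$, define $[g]$ by (2.1), and let $x_*:=x_{k-1}$ if $\theta\ge1/2$ and $x_*:=x_k$ otherwise. If $k=0$, let $x_*:=x_0$. If there is no such index, let $x_*:=x_N$. In the last two cases put $[g]:=g(x_*)$.*

Thus $x_*$ is a Tikhonov minimizer, and $g(x_*)\le2[g]$ whenever $g\ge0$.

Error bounds for a priori choices start from the inequality $T_\alpha(x_\alpha)\le T_\alpha(x^\dagger)$. The two-point rule nearly satisfies it for all $\alpha$ in the range of the grid at once. To state this we use, as in [8], the defect
$$V(\alpha):=T_\alpha(x^\dagger)-\inf_{x\in\mathcal M}T_\alpha(x)\ge0 .$$
We write $t_+$ and $t_-$ for the positive and negative parts of $t$.

**Proposition 1.** *Let $\mathcal M\subseteq\mathcal D$ contain $x^\dagger$ and the minimizers visited by the two-point rule, and put $\eta:=\ell-\mathcal S(x^\dagger)$. Then for all $\alpha_N\le\alpha\le\alpha_0$,*
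$$[T_\alpha]-T_\alpha(x^\dagger)\le\frac{2(1-q)}q\max\{V(\alpha/2),V(2\alpha/q)\}+\frac2q\,\eta_++\frac{4\alpha}{q^2\alpha_N}\,\eta_- .$$

*Proof.* Let $R:=\mathcal R(x^\dagger)+\eta_-/\alpha_N$, and for $\gamma>0$ put
$$U_\gamma(x):=T_\gamma(x)-\ell-\gamma R=T_\gamma(x)-T_\gamma(x^\dagger)-\eta-\gamma\eta_-/\alpha_N .$$
Minimality gives $U_{\alpha_j}(x_j)\le-\eta-\eta_-\le0$. Hence $\mathcal R(x_j)-R\le-(\mathcal S(x_j)-\ell)/\alpha_j$, and so
$$U_\gamma(x_j)\le(\mathcal S(x_j)-\ell)(1-\gamma/\alpha_j)\qquad\text{for all }\gamma>0. \tag{2.2}$$
For $x\in\mathcal M$ and $\gamma\in\{\alpha/2,2\alpha/q\}$ we also have
$$-U_\gamma(x)\le H:=\max\{V(\alpha/2),V(2\alpha/q)\}+\eta_++\frac{2\alpha}{q\alpha_N}\eta_- .$$

We claim that $[U_\alpha]\le2(1-q)H/q$. In the two boundary cases of the rule, (2.2) gives $[U_\alpha]\le0$. Otherwise Lemma 1 gives $[U_\alpha]\le(1-q)\min\{a,b/q\}$, and there are two cases.

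* If $\alpha_k\ge\alpha$, then (2.2) yields $b/2\le-U_{\alpha/2}(x_k)\le H$.
* If $\alpha_k<\alpha$, then $\alpha_{k-1}<\alpha/q$, and (2.2) yields $a\le-U_{2\alpha/q}(x_{k-1})\le H$.

This proves the claim. It remains to add $\eta+\alpha\eta_-/\alpha_N$ and to use $1+2(1-q)/q\le2/q$ and $1+4(1-q)/q^2\le4/q^2$. □

## 3. Estimates based on the variational inequality

We begin with bounded noise and write $\rho(x):=\|F(x)-y^\delta\|_Y/\delta$. Then $d(x)\le(1+\rho(x))\delta$.

**Lemma 2.** *Assume (1.3) and Assumption VI with concave $\varphi$. Let $x_{k-1},x_k\in\mathcal M$ satisfy $w:=\rho(x_{k-1})>\tau>1$ and $u:=\rho(x_k)\le\tau$. Then*
$$-\varphi((1+u)\delta)\le r(x_k)\le\frac{(1-u^p)_+}{q(\tau^p-1)}\,\varphi((1+\tau)\delta).$$

*Proof.* The lower bound follows from $e(x_k)\ge0$. If $u\ge1$, then $\mathcal S(x_k)\ge\mathcal S(x^\dagger)$, and minimality gives $r(x_k)\le0$.

If $u<1$, the pair brackets $\ell=\delta^p/p\ge\mathcal S(x^\dagger)$. Lemma 1 gives $[r]\le0$. Together with $e(x_{k-1})\ge0$ this yields
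$$r(x_k)\le-\frac b{qa}\,r(x_{k-1})\le\frac{1-u^p}q\cdot\frac{\varphi((1+w)\delta)}{w^p-1}.$$
The last quotient is the product of
$$\frac{\varphi((1+w)\delta)}{1+w},\qquad\frac{w+1}{w-1},\qquad\frac{w-1}{w^p-1}.$$
Each factor is positive and non-increasing for $w>1$, so we may replace $w$ by $\tau$. □

For general noise we fix $p\ge1$ and $c>0$. For $\varepsilon>0$ we define
$$\alpha(\varepsilon):=\frac{cq}4\,\frac{\varepsilon^p}{\varphi(\varepsilon)},\qquad
\mathcal N(\varepsilon):=\sup_{x\in\mathcal M}\Big\{c\,d(x)^p-s(x)-\frac{\alpha(\varepsilon)}2e(x)\Big\}\ge0. \tag{3.1}$$
Up to a constant, $\alpha(\varepsilon)$ is the a priori parameter of [9]. We call $\varepsilon$ an *effective noise level* if $\mathcal N(\varepsilon)\le c\varepsilon^p$. Without the last term in (3.1), this is a noise condition of the type used in [20, Assumption 1]. The last term permits noise that grows with the penalty, as in [10, 19].

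Suppose that $\varphi(t)/t^p$ is non-increasing, which holds for every concave $\varphi$. Then
$$\varphi(t)\le\varphi(\varepsilon)(1+t^p/\varepsilon^p)\qquad\text{for all }t\ge0. \tag{3.2}$$
Hence the single functional $Q:=d^p/\varepsilon^p+e/\varphi(\varepsilon)\ge0$ controls all quantities of interest on $\mathcal M$:
$$\beta E(x,x^\dagger)\le\varphi(\varepsilon)Q(x),\qquad d(x)^p\le\varepsilon^pQ(x),\qquad|r(x)|\le\varphi(\varepsilon)(1+Q(x)). \tag{3.3}$$

**Lemma 3.** *Let Assumption VI hold with $\varphi(t)/t^p$ non-increasing, and let $\alpha=\alpha(\varepsilon)$. For $\alpha/2\le\gamma\le2\alpha/q$ and $x\in\mathcal M$ we have*
$$T_\gamma(x)-T_\gamma(x^\dagger)\ge\frac c2d(x)^p+\Big(\gamma-\frac\alpha2\Big)e(x)-\mathcal N(\varepsilon)-\frac c2\varepsilon^p .$$

*Proof.* The left side equals $s(x)+\gamma e(x)-\gamma\varphi(d(x))$. We bound $s(x)$ from below by (3.1). Since $\gamma\le c\varepsilon^p/(2\varphi(\varepsilon))$, inequality (3.2) gives $\gamma\varphi(d(x))\le\frac c2(\varepsilon^p+d(x)^p)$. □

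**Corollary 1.** *Suppose in addition that $\alpha_N\le\alpha(\varepsilon)\le\alpha_0$ and that the visited minimizers lie in $\mathcal M$. Then the two-point rule satisfies*
$$\frac{cq}8\,\varepsilon^p[Q]\le\frac2q\Big(\mathcal N(\varepsilon)+\frac c2\varepsilon^p+\eta_+\Big)+4q^{-N-2}\eta_- .$$

*Proof.* Put $G:=\mathcal N(\varepsilon)+c\varepsilon^p/2$. Lemma 3 shows that $V(\alpha/2)\le G$ and $V(2\alpha/q)\le G$. With $\gamma=\alpha$ it also gives
$$\frac{cq}8\varepsilon^p[Q]\le[T_\alpha]-T_\alpha(x^\dagger)+G .$$
Now apply Proposition 1 and $\alpha/\alpha_N\le q^{-N}$. □

## 4. Parameter choice

### 4.1. Bounded noise

Here we assume (1.3) and use the infinite grid. The sequential discrepancy principle terminates, because $\mathcal S(x_j)\le\delta^p/p+\alpha_j\mathcal R(x^\dagger)$.

#### 4.1.1. The exact error of the sequential discrepancy principle

**Theorem 1.** *Let $\tau>1$, and let the sequential discrepancy principle stop at $k\ge1$. Suppose that Assumption VI holds with concave $\varphi$ and that $x_{k-1},x_k\in\mathcal M$.*

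*(i) We have $\beta E(x_k,x^\dagger)\le B$, where*
$$B:=\max\left\{\varphi((1+\tau)\delta),\ \max_{0\le u\le1}\Big(\varphi((1+u)\delta)+\frac{1-u^p}{q(\tau^p-1)}\varphi((1+\tau)\delta)\Big)\right\}.$$
*Moreover, $d(x_k)\le(1+\tau)\delta$ and*
$$|r(x_k)|\le\max\Big\{1,\frac1{q(\tau^p-1)}\Big\}\varphi((1+\tau)\delta).$$

*(ii) For all $p,q,\tau,\delta$ and every concave index function $\varphi$, the number $B$ is the supremum of $\beta E(x_k,x^\dagger)$ over all problems and starting values $\alpha_0$ that meet these assumptions. It suffices to consider finite-dimensional problems with Euclidean $Y$, continuous $F$, a convex compact domain $\mathcal M=\mathcal D$, and a Bregman distance $E$.*

*Proof.* Insert Lemma 2 into (1.4). The case $u\ge1$ gives the first entry of the maximum, and $u<1$ gives the second. The other bounds in (i) follow from the same lemma. Item (ii) is proved in Appendix A.2. □

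**Remark 2.** As $\tau\to1$, the constant in (1.5) grows like $(\tau-1)^{-p-1}$. The true growth is $(\tau-1)^{-1}$, and by (ii) it cannot be avoided with this principle.

#### 4.1.2. The cost of not knowing the index function

The natural unit of error is $\varphi(2\delta)$. It is attained by an a priori choice in the spirit of [5]. Indeed, let $\varphi'$ be a supergradient of the concave function $\varphi$ at $2\delta$, and let $\alpha=\delta^{p-1}/\varphi'$. If $x_\alpha\in\mathcal M$ and $\rho=\rho(x_\alpha)$, then
$$e(x_\alpha)\le\frac{\delta^p(1-\rho^p)}{p\alpha}+\varphi((1+\rho)\delta)\le\varphi'\delta(1-\rho)+\varphi((1+\rho)\delta)\le\varphi(2\delta).$$

Let $\tau_p>1$ be the unique solution of $(\tau-1)(\tau^p-1)=2$, and put
$$\kappa_p:=\frac{1+\tau_p}2=1+\frac1{\tau_p^p-1}.$$

**Theorem 2.** *(i) Under the assumptions of Theorem 1 with $\tau=\tau_p$,*
$$\beta E(x_k,x^\dagger)\le q^{-1}\kappa_p\,\varphi(2\delta).$$

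*(ii) Let $\delta>0$ and $\kappa<\kappa_p$. There are $F$, $\mathcal R$, $y^\delta$ and two elements $x^\dagger$ with $\|F(x^\dagger)-y^\delta\|_Y\le\delta$ such that the following holds. Each of the two obeys Assumption VI on $\mathcal D$, with $\beta=1$, a Bregman distance $E$ and its own concave power function $\varphi$. Every minimizer $x_\alpha$, $\alpha>0$, satisfies $E(x_\alpha,x^\dagger)>\kappa\varphi(2\delta)$ for at least one of them.*

*Proof.* Write $\tau=\tau_p$. Concavity gives $\varphi((1+\tau)\delta)\le\kappa_p\varphi(2\delta)$. For the second entry of $B$, fix $u\in[0,1]$ and put
$$\lambda:=\frac{1-u^p}{\tau^p-1}=\frac{(1-u^p)(\tau-1)}2 .$$
A supporting line at $2\delta$ provides $c_0,c_1\ge0$ with $\varphi(t\delta)\le c_0+c_1t$ for all $t\ge0$ and $c_0+2c_1=\varphi(2\delta)$. Thus
$$\varphi((1+u)\delta)+\lambda\varphi((1+\tau)\delta)\le c_0(1+\lambda)+c_1\big(1+u+\lambda(1+\tau)\big). \tag{4.1}$$
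Clearly $1+\lambda\le\kappa_p$. Bernoulli's inequality gives $p(\tau-1)^2\le2$ and $1-u^p\le p(1-u)$. Therefore
$$\lambda(1+\tau)=(1-u^p)\Big(\tau-1+\frac{(\tau-1)^2}2\Big)\le(\tau-1)+(1-u).$$
The coefficient of $c_1$ in (4.1) is thus at most $1+\tau=2\kappa_p$, and the right side of (4.1) is at most $\kappa_p\varphi(2\delta)$. Hence $B\le q^{-1}\kappa_p\varphi(2\delta)$. Item (ii) is proved in Appendix A.3. □

**Remark 3.** Item (ii) applies to every deterministic rule that returns a Tikhonov minimizer from $F$, $\mathcal R$, $y^\delta$ and $\delta$, including balancing principles.

The optimal threshold is unique. Apply Theorem 1(ii) to $\varphi(t)=t$ and to $\varphi(t)=t^\zeta$ with $\zeta\to0$. This shows that the worst-case factor for a threshold $\tau$ is at least
$$\max\Big\{\frac{1+\tau}2,\ 1+\frac1{\tau^p-1}\Big\},$$
which exceeds $\kappa_p$ unless $\tau=\tau_p$.

#### 4.1.3. Averaging the last two minimizers

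With $w=\rho(x_{k-1})$ and $u=\rho(x_k)$ we define
$$\bar x:=\theta x_{k-1}+(1-\theta)x_k,\qquad\theta:=\frac{(1-u^p)_+}{(1-u^p)_++q(w^p-1)} .$$
This requires no further minimization.

**Theorem 3.** *Put $\mu_q:=q^{-1/p}$ if $p\ne2$, and $\mu_q:=(1+q)/(2\sqrt q)$ if $p=2$.*

*(i) Under the assumptions of Theorem 1, if $E(\cdot,x^\dagger)$ is convex on $X$, then*
$$\beta E(\bar x,x^\dagger)\le\varphi\big((1+\max\{\tau,\mu_q\})\delta\big).$$

*(ii) For every concave index function $\varphi$ and every $\delta>0$, no method can guarantee $\beta E\le\kappa\varphi(2\delta)$ with $\kappa<1$ for all problems obeying (1.3) and Assumption VI with a Bregman distance $E$. This remains true if the method knows $\varphi$.*

*Proof.* If $u\ge1$, then $\bar x=x_k$ and $r(x_k)\le0$, so $e(x_k)\le\varphi((1+\tau)\delta)$.

If $u<1$, the pair brackets $\ell=\delta^p/p$, and $\theta$ is the weight (2.1). Lemma 1 gives $[r]\le0$. Using first the convexity of $E$, then (1.4) at both points, and then the concavity of $\varphi$, we obtain
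$$\beta E(\bar x,x^\dagger)\le[r]+[\varphi(d)]\le\varphi\big((1+[\rho])\delta\big).$$
Since $b\le\ell$, Lemma 1 also gives $[\rho^p]\le1+(1-q)/q=1/q$. Hence $[\rho]\le q^{-1/p}$.

For $p=2$ we use instead
$$2\sqrt q\,w\le1+q+q(w^2-1),\qquad 2\sqrt q\,u\le1+q-(1-u^2).$$
The last terms cancel on averaging with the weights $\theta$ and $1-\theta$, so $[\rho]\le\mu_q$. Item (ii) is proved in Appendix A.4. □

**Remark 4.** For $p=2$, $q=1/2$ and $\tau=1.06$, the bound is at most $1.031\,\varphi(2\delta)$. By Theorem 2, no parameter choice can guarantee the factor $1.41$. The proof never evaluates $F$ at $\bar x$, and we assert no bound for the residual of $\bar x$.

### 4.2. General noise

We now drop (1.3) and use the two-point rule on the grid $\alpha_0,\dots,\alpha_N$. An immediate stop is allowed.

#### 4.2.1. A given level

**Theorem 4.** *Let Assumption VI hold with $\varphi(t)/t^p$ non-increasing, and let the visited minimizers lie in $\mathcal M$. Suppose that $\varepsilon>0$ satisfies*
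$$\mathcal N(\varepsilon)\le c\varepsilon^p,\qquad0\le\ell-\mathcal S(x^\dagger)\le c\varepsilon^p,\qquad\alpha_N\le\alpha(\varepsilon)\le\alpha_0 .$$
*Then $Q(x_*)\le80q^{-2}$. In particular,*
$$\beta E(x_*,x^\dagger)\le\frac{80}{q^2}\varphi(\varepsilon),\qquad d(x_*)^p\le\frac{80}{q^2}\varepsilon^p,\qquad|r(x_*)|\le\frac{81}{q^2}\varphi(\varepsilon).$$

*Proof.* The right side in Corollary 1 is at most $5c\varepsilon^p/q$, so $[Q]\le40q^{-2}$. Now use $Q(x_*)\le2[Q]$ and (3.3). □

**Remark 5.** The rule uses none of $\varepsilon$, $c$, $\beta$, $\varphi$ and $E$. For bounded noise the theorem recovers the three rates of [9, Theorem 2], now at the threshold $\tau=1$; see Appendix B.1.

#### 4.2.2. A level computed from the data

Let $\mathcal S$ be random. We assume that all random quantities below are measurable and that the fidelities are jointly measurable.

**Assumption S (splitting).** *We have $\mathcal S=\frac12(\mathcal S_1+\mathcal S_2)$ with independent, observable random functionals $\mathcal S_1,\mathcal S_2$. There are a known $v>0$ and some $L\ge0$ such that $s_i:=\mathcal S_i-\mathcal S_i(x^\dagger)$ obeys*
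$$\mathbb E\exp(-s_i(x)/v)\le1,\qquad\mathbb E\,s_i(x)\le L\,d(x)^p,\qquad x\in\mathcal D,\ i=1,2 .$$

Let $x_j^{(i)}$ be a minimizer of $\mathcal S_i+\alpha_j\mathcal R$, chosen as a function of $\mathcal S_i$ alone. Put $\Lambda:=\log\big((N+1)q^{-N-1}\big)$ and
$$\ell:=\min_{0\le j\le N}\frac{\mathcal S_1(x_j^{(2)})+\mathcal S_2(x_j^{(1)})}2+v\Lambda . \tag{4.2}$$
This is the smallest cross-validation score plus a margin. The idea that a held-out likelihood bounds the likelihood of the true parameter is taken from the universal inference of Wasserman, Ramdas and Balakrishnan [18]. We apply the two-point rule to the full fidelity $\mathcal S$ at this level. Let $\mathcal N_i$ be the quantity (3.1) formed with $\mathcal S_i$.

**Theorem 5.** *Let Assumption S hold, and let Assumption VI hold on $\mathcal M=\mathcal D$ with $\varphi(t)/t^p$ non-increasing. Suppose that $\varepsilon>0$ satisfies*
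$$\mathbb E\,\mathcal N_i(\varepsilon)\le c\varepsilon^p\ \ (i=1,2),\qquad v(\Lambda+3)\le c\varepsilon^p,\qquad\alpha_N\le\alpha(\varepsilon)\le\alpha_0 .$$
*Then the two-point rule with the level (4.2) satisfies $\mathbb E\,Q(x_*)\le C:=q^{-2}(80+96L/c)$. In particular,*
$$\beta\,\mathbb E\,E(x_*,x^\dagger)\le C\varphi(\varepsilon),\qquad\mathbb E\,d(x_*)^p\le C\varepsilon^p,\qquad\mathbb E|r(x_*)|\le(C+1)\varphi(\varepsilon).$$

*Proof.* Put $Z_j:=\frac12\big(s_1(x_j^{(2)})+s_2(x_j^{(1)})\big)$, so that $\eta=\min_jZ_j+v\Lambda$. By independence, Assumption S and the convexity of the exponential, $\mathbb E\exp(-Z_j/v)\le1$. Since $\eta_-\le v\exp(-\eta/v)$, it follows that
$$\mathbb E\,\eta_-\le v\exp(-\Lambda)\sum_{j=0}^N\mathbb E\exp(-Z_j/v)\le vq^{N+1}.$$

Next choose $j$ with $\alpha(\varepsilon)\le\alpha_j\le\alpha(\varepsilon)/q$. Apply Lemma 3 to $\mathcal S_i$ at the point $x_j^{(i)}$, with $\gamma=\alpha_j$. The left side there is non-positive, so
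$$\frac c2\,d(x_j^{(i)})^p\le\mathcal N_i(\varepsilon)+\frac c2\varepsilon^p,\qquad\text{and hence}\qquad\mathbb E\,d(x_j^{(i)})^p\le3\varepsilon^p .$$
Independence and Assumption S now give $\mathbb EZ_j\le3L\varepsilon^p$. Thus
$$\mathbb E\,\eta_+=\mathbb E\,\eta+\mathbb E\,\eta_-\le3L\varepsilon^p+v(\Lambda+1).$$

Finally, $\mathcal N\le\frac12(\mathcal N_1+\mathcal N_2)$. Taking expectations in Corollary 1 yields
$$\frac{cq}8\varepsilon^p\,\mathbb E[Q]\le\frac2q\Big(\frac32c\varepsilon^p+3L\varepsilon^p+v(\Lambda+3)\Big)\le\frac{5c+6L}q\,\varepsilon^p .$$
We conclude with $Q(x_*)\le2[Q]$ and (3.3). □

**Remark 6.** Besides the grid, the rule needs only $v$. If $\alpha_0=1$ and $\alpha_N$ is of order $v$, the second condition asks that $\varepsilon^p$ exceed a multiple of $v\log(1/v)$. Whenever the effective noise level lies above this floor, the bound contains no logarithmic loss.

## 5. Concluding discussion

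For bounded noise and concave $\varphi$, the optimal worst-case factors in front of $\varphi(2\delta)$ are now known. A parameter choice that knows $\varphi$ attains one. A parameter choice that does not know $\varphi$ attains $\kappa_p$ and no less. An average of two minimizers attains one without knowing $\varphi$, if $E$ is convex. The last two upper bounds assume no immediate stop and hold in the limit $q\to1$, with $\tau\to1$ for the average.

The factor $\kappa_p$ is caused by jumps of the residual. A minimizer in $\mathcal M$ with residual exactly $\delta$ has $r\le0$, and hence $\beta E\le\varphi(2\delta)$. Lemma 1 shows that the weighted pair replaces such a minimizer when none exists. Our lower bounds concern the whole class described by Assumption VI, and particular operators or error measures may allow smaller constants.

For general noise, a threshold $\tau>1$ would amount to a safety margin of order $\varepsilon^p$, which is unknown. The two-point rule needs no margin of this size, and for this reason it can use a cross-validation score as its level. We do not claim that the constants in Theorems 4 and 5 are optimal. None of our results provides rates beyond those expressed by (1.4).

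## Appendix A. Extremal problems

Let $\Sigma\subset\mathbb R^m$ be the standard simplex with vertices $z_1,\dots,z_m$. In this appendix $x_{(i)}$ denotes the $i$-th coordinate of $x$, and the data are $y^\delta=0$.

### Appendix A.1. A realization lemma

**Lemma 4.** *Let $f_1,\dots,f_m$ be distinct real numbers and let $R_1,\dots,R_m\ge0$. There are a continuous $F:\Sigma\to\mathbb R^2$ and a convex, lower semicontinuous $\mathcal R$, with $F(z_i)=(f_i,0)$ and $\mathcal R(z_i)=R_i$, such that the following holds for the Euclidean norm on $\mathbb R^2$.*

*(i) Every Tikhonov minimizer is a vertex.*

*(ii) Suppose that an index $j$ and a concave index function $\varphi$ satisfy*
$$E_i:=R_i-R_j+\varphi(|f_i-f_j|)\ge0\qquad\text{for all }i.$$
*Then $x^\dagger=z_j$ is the only solution of $F(x)=F(z_j)$. It obeys Assumption VI on $\Sigma$ with $\beta=1$ and a Bregman distance for which $E(z_i,x^\dagger)=E_i$.*

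*Proof.* Let $\mathcal R(x):=\sum_ix_{(i)}R_i$ on $\Sigma$, and $\mathcal R:=\infty$ elsewhere. Put $f_0:=0$ and
$$f(x):=\sum_ix_{(i)}f_i,\qquad h_0(x):=\Big(\sum_ix_{(i)}|f_i|^p\Big)^{1/p},\qquad h_j(x):=\sum_ix_{(i)}|f_i-f_j|\quad(j\ge1).$$
Define $F:=(f,g)$, where
$$g(x):=1-\max_ix_{(i)}+\max_{0\le j\le m}\big(h_j(x)^2-(f(x)-f_j)^2\big)^{1/2}.$$
The radicands are non-negative by Jensen's inequality, and $g$ vanishes exactly at the vertices. At all other points $\|F(x)\|>h_0(x)$, so $T_\alpha(x)>\sum_ix_{(i)}T_\alpha(z_i)$. This proves (i) and the uniqueness in (ii).

Let $\xi^\dagger$ have the coordinates $-\varphi(|f_i-f_j|)$. On $\Sigma$ we have
$$r(x)-\langle\xi^\dagger,x-z_j\rangle=\sum_ix_{(i)}E_i\ge0 .$$
Hence $\xi^\dagger\in\partial\mathcal R(z_j)$, and this sum is the Bregman distance. By concavity it is at most $r(x)+\varphi(h_j(x))$. Since $h_j(x)\le\|F(x)-F(z_j)\|$, inequality (1.4) follows. □

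### Appendix A.2. Proof of Theorem 1(ii)

We use Lemma 4 with $m=3$ and $x^\dagger=z_3$.

For the first entry of $B$, let $(f_1,f_2,f_3)=(2\tau\delta,\tau\delta,-\delta)$ and $S_i:=|f_i|^p/p$. Put
$$R_1=0,\qquad R_2=\frac{S_1-S_2}{\sqrt q\,\alpha_0},\qquad R_3=R_2+\frac{S_2-S_3}{q^2\alpha_0}.$$
Then $T_\alpha(z_2)<T_\alpha(z_1)$ exactly when $\alpha<\sqrt q\,\alpha_0$, and $T_\alpha(z_3)<T_\alpha(z_2)$ exactly when $\alpha<q^2\alpha_0$. Hence $x_0=z_1$, $x_1=z_2$ and $k=1$. As $\alpha_0\to\infty$, all $R_i$ tend to zero. So eventually all $E_i\ge0$, and $E_2\to\varphi((1+\tau)\delta)$.

For the second entry, let $0\le u<1$, $w>\tau$ and $1<\lambda<1/q$, and put $P:=\varphi((1+w)\delta)$. Take $(f_1,f_2,f_3)=(w\delta,u\delta,-\delta)$ and
$$R_1=0,\qquad R_2=P+\frac{(1-u^p)P}{\lambda^2q(w^p-1)},\qquad R_3=P,\qquad\alpha_0=\frac{\lambda(w^p-1)\delta^p}{pP}.$$
Now $T_\alpha(z_1)<T_\alpha(z_3)$ exactly when $\alpha>\alpha_0/\lambda$, and $T_\alpha(z_2)<T_\alpha(z_3)$ exactly when $\alpha<\lambda q\alpha_0$. Again $x_0=z_1$, $x_1=z_2$ and $k=1$. We have $E_1=E_3=0$ and
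$$E_2=\varphi((1+u)\delta)+\frac{1-u^p}{\lambda^2q(w^p-1)}\varphi((1+w)\delta).$$
Let $\lambda\to1$ and $w\to\tau$, and take the supremum over $u$. □

### Appendix A.3. Proof of Theorem 2(ii)

Choose $w>\tau_p$ so close to $\tau_p$ that $A:=w^p-1$ satisfies $1+1/A>\kappa$. For $0<\zeta<1$ apply Lemma 4 with
$$(f_i)=(w\delta,\ 0,\ \delta,\ -\delta),\qquad(R_i)=(0,\ A+1,\ A+\zeta,\ A+\zeta).$$
For $i=3,4$ and all $\alpha>0$,
$$T_\alpha(z_i)=\frac{T_\alpha(z_1)+A\,T_\alpha(z_2)}{A+1}+\alpha\zeta .$$
Hence every minimizer is $z_1$ or $z_2$.

First take $x^\dagger=z_3$ and $\varphi(t)=(A+\zeta)\big(t/((w-1)\delta)\big)^\zeta$. All $E_i$ are non-negative, and
$$\frac{E_2}{\varphi(2\delta)}=\frac{1-\zeta+\varphi(\delta)}{\varphi(2\delta)}\to1+\frac1A\qquad\text{as }\zeta\to0 .$$
Fix $\zeta$ so that this quotient exceeds $\kappa$.

Now take $x^\dagger=z_4$ and $\varphi(t)=Mt$. For large $M$ all $E_i$ are non-negative, and $E_1/\varphi(2\delta)\to(1+w)/2>\kappa$ as $M\to\infty$. Thus $z_2$ fails for the first solution and $z_1$ fails for the second. □

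For large $\alpha_0$ the principle with threshold $\tau_p$ does not stop immediately in this example, so the example is covered by Theorem 2(i).

### Appendix A.4. Proof of Theorem 3(ii)

Let $Y=(\mathbb R^m,\|\cdot\|_1)$ and $F(x)=\delta x$ on $\Sigma$. Let $\mathcal R$ be zero on $\Sigma$ and infinite elsewhere. Every vertex is compatible with $y^\delta=0$. For $x^\dagger=z_i$ and $\xi^\dagger=\varphi(2\delta)z_i$, the Bregman distance on $\Sigma$ satisfies
$$E(x,z_i)=\varphi(2\delta)(1-x_{(i)})\le\varphi\big(2\delta(1-x_{(i)})\big)=\varphi(d(x)).$$
So Assumption VI holds with $\beta=1$. Outside $\Sigma$ the distance is infinite. Every point of $\Sigma$ has a coordinate that is at most $1/m$, and therefore has error at least $(1-1/m)\varphi(2\delta)$ for some $i$. Let $m\to\infty$. □

## Appendix B. Examples for verifying the noise assumptions

### Appendix B.1. Bounded noise

Under (1.3), the convexity of $t\mapsto t^p$ gives $s(x)\ge c\,d(x)^p-2\delta^p/p$ with $c=2^{1-p}/p$. Hence $\varepsilon=2\delta$ and $\ell=\delta^p/p$ satisfy the first two conditions of Theorem 4. If $p>1$, $\varphi$ is concave and $\alpha_N\le\delta^p$, then the third condition holds for all small $\delta$.

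### Appendix B.2. Gaussian white noise

Let $Y$ be a Hilbert space and $y^{\rm obs}=y+\sigma W$, with Gaussian white noise $W$. Put
$$\mathcal S(x)=\tfrac12\|F(x)\|^2-\langle y^{\rm obs},F(x)\rangle .$$
Following [15], simulate an independent copy $W'$ of $W$ and form $\mathcal S_1,\mathcal S_2$ from $y^{\rm obs}\pm\sigma W'$. These two data sets are independent, and
$$s_i(x)=\tfrac12d(x)^2-\sqrt2\,\sigma\langle W_i,F(x)-y\rangle$$
with white noises $W_i$. Thus Assumption S holds for every $F$, with $p=2$, $v=2\sigma^2$ and $L=1/2$.

Let Assumption VI hold on $\mathcal D$, and take $c=1/4$. Suppose that
$$\langle W,F(x)-y\rangle\le Z\,d(x)^{1-\nu}e(x)^\nu\qquad\text{for all }x\in\mathcal D,$$
where $0<\nu<1$ and the random variable $Z\ge0$ has finite moments of all orders. Interpolation estimates of this kind underlie the a priori results in [10, 19]. With $t:=\sigma\varepsilon^{-1-\nu}\varphi(\varepsilon)^\nu$, Young's inequality gives
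$$\frac{\mathbb E\,\mathcal N_i(\varepsilon)}{\varepsilon^2}\le\mathbb E\sup_{A,D\ge0}\Big\{\sqrt2\,tZA^{1-\nu}D^\nu-\frac{A^2}4-\frac{qD}{32}\Big\}\le C_{\nu,q}\,t^{2/(1-\nu)}\,\mathbb EZ^{2/(1-\nu)} .$$

Now let $\varphi$ be a multiple of a power with exponent $0<\lambda<1$, and choose $\alpha_0=1$ and $\alpha_N\asymp\sigma^2$. For small $\sigma$, all conditions of Theorem 5 hold when $\varepsilon$ is a large fixed multiple of $\sigma^{1/(1+\nu(1-\lambda))}$. We obtain
$$\mathbb E\,E(x_*,x^\dagger)=\mathcal O\big(\sigma^{\lambda/(1+\nu(1-\lambda))}\big)$$
without knowledge of $\lambda$, $\nu$ or any of the constants.

### Appendix B.3. Poisson data

We adopt the setting of [20, Assumption 3]. The set $\mathcal D(F)$ is bounded, closed and convex. The functions $F(x)$ are non-negative and uniformly bounded in $H^m(\Omega)$, where $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain and $m>n/2$. The data $G$ are $t^{-1}$ times a Poisson process with intensity $ty$.

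For a fixed $\omega>0$ put $h_x:=(F(x)+\omega)/(y+\omega)$ and
$$\mathcal S(x)=\int F(x)\,dz-\int\log(F(x)+\omega)\,(dG+\omega\,dz),\qquad d(x)^2=\int(y+\omega)(h_x-1-\log h_x)\,dz .$$
Assign each point to one of two groups by a fair coin, and form $\mathcal S_1,\mathcal S_2$ with exposure time $t/2$. These are independent, and $\mathbb E\,s_i(x)=d(x)^2$. The Laplace functional of the Poisson process gives
$$\mathbb E\exp\big(-\tfrac t2s_i(x)\big)=\exp\Big(\frac{t\omega}2\int(\log h_x-h_x+1)\,dz\Big)\le1 .$$
So Assumption S holds with $p=2$, $L=1$ and $v=2/t$.

By [20, Corollary 4.2], the variable
$$\sqrt t\,\sup_x\Big|\int\log(F(x)+\omega)\,(dG-y\,dz)\Big|$$
has an exponential tail, uniformly in $t\ge1$. Let Assumption VI hold on $\mathcal D$ with $\varphi(u)=\psi(u^2)$ and $\psi^2$ concave, as in [20]. With $c=1$ we obtain $\mathbb E\,\mathcal N_i(\varepsilon)\le C't^{-1/2}$ for all $\varepsilon$. Take $\varepsilon^2=C't^{-1/2}$, $\alpha_0=1$ and $\alpha_N\asymp1/t$. For large $t$, Theorem 5 yields
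$$\mathbb E\,E(x_*,x^\dagger)=\mathcal O\big(\psi(t^{-1/2})\big).$$
This is the a priori rate of [20, Theorem 4.3]. The adaptive rate in [20, Theorem 5.1] is $\psi(t^{-1/2}\log t)$.
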